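# Minimax rates for the stochastic heat equation observed at arbitrary points in time and space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility and diffusivity of the stochastic heat equation are to be estimated jointly from the values of the solution on an arbitrary finite set of space-time points. We associate with every such design an explicit geometric quantity and prove that it determines the minimax risk, non-asymptotically and up to a logarithmic factor. This characterizes all designs which admit the parametric rate. For grids with arbitrary spacings in time and space the logarithmic factor disappears and the minimax rate has a closed form. In particular, the logarithmic gap left by Hildebrandt and Trabs for equidistant grids is closed. For a single moving sensor we find a sharp threshold for consistent estimation at Hölder regularity $3/4$ of its path.

*AMS subject classifications:* Primary 60H15, 62C20; secondary 62M30, 42B35.

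*Keywords:* Infill asymptotics, irregular sampling, optimal rate of convergence, stochastic partial differential equations, Whitney decomposition.

## 1. Introduction

How well a stochastic partial differential equation (SPDE) can be calibrated depends on where and when its solution is measured. We study this dependence for the stochastic heat equation

$$
dX_t(x)=\vartheta\,\frac{\partial^2}{\partial x^2}X_t(x)\,dt+\sigma\,dW_t(x),\qquad X_t(0)=X_t(1)=0,\tag{1}
$$

driven by space-time white noise. The volatility $\sigma^2$ and the diffusivity $\vartheta$ are both unknown.

Early statistical work on SPDEs, such as Huebner and Rozovskii [14], assumes that Fourier modes are observed. Point observations were treated through realized variations by Bibinger and Trabs [3], Chong [6], Cialenco and Huang [7] and Bibinger and Bossert [2], among others. A time series at one location only identifies $\sigma^2/\sqrt\vartheta$, and a spatial snapshot only identifies $\sigma^2/\vartheta$. Joint estimation thus depends on the shape of the design, and not merely on its size.

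The closest earlier result is due to Hildebrandt and Trabs [12]. For an equidistant grid with $N$ steps in time and $M$ steps in space, they attain the rate $(M^3\wedge N^{3/2})^{-1/2}$. Their Theorem 5.1 gives a matching lower bound if $M\gtrsim\sqrt N$. If $M=o(\sqrt N)$, it gives $(M^3\log(N/M^2))^{-1/2}$ for estimators based on time increments. The logarithm is also present in [13]. The proof uses the discrete sine transform and Whittle's formula, and hence the regular spacing.

Lower bounds for other types of data were obtained by Altmeyer, Tiepner and Wahl [1] for local averages and by Pasemann and Reiß [17] for noisy continuous records. For stationary Gaussian fields, Simas and Wallin [19] prove local asymptotic normality on regular grids, and Castruccio [5] develops an efficiency theory which includes irregular designs. The latter requires the same smoothness in all directions, which excludes (1). It also assumes that the parameters are not asymptotically confounded, whereas the amount of confounding is the object of our study.

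Let $D$ be any set of $n$ observation points at a fixed distance from the spatial boundary, and let $\mathcal R(D)$ be the minimax mean squared error for $(\sigma^2,\vartheta)$. We define an effective sample size $\mathcal I\in[1,n]$ from the relative positions of neighboring points and establish the following results.

(i) For every design,
$$\frac{c}{\mathcal I\,\log^9(en/\mathcal I)}\le \mathcal R(D)\le\frac C{\mathcal I}$$
with constants independent of $D$. Hence, the parametric rate is attainable if and only if $\mathcal I$ is of order $n$.

(ii) For every grid with time gaps $\Delta_1,\dots,\Delta_N$ and space gaps $\delta_1,\dots,\delta_M$, the exact order of $1/\mathcal R(D)$ is
$$1+\min\Big\{M+\sum_{i,k}\Big(1\wedge\frac{\Delta_i}{\delta_k^2}\Big),\ N+\sum_{i,k}\Big(1\wedge\frac{\delta_k}{\sqrt{\Delta_i}}\Big)\Big\}.$$

(iii) A sensor whose path is Hölder continuous of an order larger than $3/4$ never allows for uniformly consistent estimation, while suitable paths of order $3/4$ do.

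For equidistant grids, (ii) gives $M^3\wedge N^{3/2}$, without a logarithm and for all estimators. An example shows that the logarithmic factor in (i) cannot be omitted in general. We do not determine its best exponent. As in [12, Theorem 5.1], the equation has no lower order terms.

Both bounds rest on estimates for a Hilbert–Schmidt distance between covariance matrices. For the lower bound we extend differences of covariances from $D\times D$ to functions of small Sobolev norm. The link between such extensions and Gaussian measures is classical, see Ibragimov and Rozanov [15], and reproducing kernel norms were used for SPDE lower bounds in [1]. Our extension is glued from local pieces following Whitney [21], indexed by well separated pairs as in Callahan and Kosaraju [4]. For the upper bound we use a Littlewood–Paley decomposition, discretized in the manner of Frazier and Jawerth [10], and the binary search principle of Donoho and Liu [8]. The definition of $\mathcal I$ is inspired by the square function of Jones [16].

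Section 2 describes the model and its covariance structure. Section 3 introduces the effective sample size and states the two covariance estimates. The estimator is constructed in Section 4 and the lower bound is given in Section 5. Section 6 contains examples. Proofs follow in Section 7, with three auxiliary lemmas in the appendix.

## 2. Properties of the solution process

Let $X$ be the stationary solution of (1) and write $X(z)=X_t(x)$ for $z=(t,x)$. The parameter $\theta=(\sigma^2,\vartheta)$ ranges over
$$\Theta=[\underline\sigma^2,\bar\sigma^2]\times[1,\bar\vartheta],\qquad 0<\underline\sigma^2<\bar\sigma^2,\quad \bar\vartheta>1 .$$
Every non-degenerate compact rectangle in $(0,\infty)^2$ takes this form after a change of the time unit.

Fix $T>0$ and $b\in(0,1/2)$. A *design* is a finite set $D\subset[0,T]\times[b,1-b]$ with $n\ge2$ elements, called *sites*. We observe $X_D=(X(z))_{z\in D}\sim\mathcal N(0,\Sigma_\theta)$ and set
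$$\mathcal R(D):=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2,$$
where the infimum is over all estimators based on $X_D$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Theta$, $T$ and $b$.

Distances are parabolic: $|(t,x)|:=\sqrt{|t|}\vee|x|$, with closed balls $B(z,\lambda)$. Homogeneity and rescaling refer to the dilations $(t,x)\mapsto(\lambda^2t,\lambda x)$. With $Z\sim\mathcal N(0,1)$ define
$$v(t,x):=\mathbf E\big|x+\sqrt{2|t|}\,Z\big|,\qquad v_\vartheta(t,x):=v(\vartheta t,x).$$
The function $v$ is homogeneous of degree one and satisfies
$$v(\zeta)\asymp|\zeta|,\qquad |v(\zeta)-v(\zeta')|\lesssim|\zeta-\zeta'|.\tag{2}$$

Let $\Sigma_*:=\Sigma_{(1,1)}$. A kernel $F(z,z')$ is identified with its matrix on $D\times D$, and we set
$$\|F\|_D:=\|\Sigma_*^{-1/2}F\,\Sigma_*^{-1/2}\|_{\mathrm{HS}},$$
with corresponding inner product $\langle\cdot,\cdot\rangle_D$. Further, let
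$$\mathcal H:=L^2\Big(\mathbb R^2,\frac{d\omega\,d\xi}{2\pi^2(\omega^2+\xi^4)}\Big),\qquad e_{(t,x)}(\omega,\xi):=e^{\mathrm i(\omega t+\xi x)}.$$

**Proposition 2.1.**

(i) *The function $v$ is smooth on $\mathbb R^2\setminus\{0\}$, and*
$$\operatorname{Cov}_\theta(X(z),X(z'))=\frac{\sigma^2}{4\vartheta}\big(S_\vartheta(z,z')-v_\vartheta(z-z')\big),$$
*where $S$ is jointly smooth in $\vartheta>0$ and $z,z'\in\mathbb R\times(0,1)$.*

(ii) *The matrix $\Sigma_*$ is positive definite. For $\vartheta\le\vartheta'$ we have $(\vartheta/\vartheta')^2\,\Sigma_{(1,\vartheta)}\le\Sigma_{(1,\vartheta')}\le\Sigma_{(1,\vartheta)}$. In particular, $\Sigma_\theta\asymp\Sigma_*$ as quadratic forms.*

(iii) *With $\mathcal L=\partial_t-\partial_x^2$, every $F\in C_c^\infty((\mathbb R\times(0,1))^2)$ satisfies $\|F\|_D\le\|\mathcal L_z\mathcal L_{z'}F\|_{L^2}$.*

(iv) *If $\mu\in\mathbb R^D$ has sum zero and $\hat\mu:=\sum_z\mu_ze_z$, then*
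$$-\frac12\sum_{z,z'}\mu_z\mu_{z'}v_\vartheta(z-z')=\iint\frac{\vartheta\,|\hat\mu|^2\,d\omega\,d\xi}{2\pi^2(\omega^2+\vartheta^2\xi^4)}\qquad\text{and}\qquad \mu^\top\Sigma_*\mu\lesssim\|\hat\mu\|_{\mathcal H}^2 .$$

By (iii) and a cutoff, $\|F\|_D$ is bounded by a multiple of the $C^4$-norm of $F$ on a fixed neighborhood of $([0,T]\times[b,1-b])^2$. Smooth kernels therefore have bounded norm, uniformly in $D$.

The sensitivity of an increment in the direction $\zeta=(t,x)\neq0$ to the diffusivity is measured by $\alpha(\zeta):=2t\,\partial_tv(\zeta)/v(\zeta)$. It depends only on the *slope* $u=|x|/(2\sqrt{|t|})\in[0,\infty]$. Using the same letter for both functions,
$$\alpha(u)=\Big(1+2u\,e^{u^2}\int_0^ue^{-s^2}ds\Big)^{-1}.\tag{3}$$
It decreases from $1$ for time increments to $0$ for space increments. From (3) we read off
$$\alpha(u)\asymp\frac{e^{-u^2}}{1+u},\qquad-\alpha'(u)\asymp(u\wedge1)e^{-u^2},\qquad 1-\alpha(\zeta)\asymp\frac{x^2}{|\zeta|^2}.\tag{4}$$
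With $\alpha_\vartheta(u):=\alpha(u/\sqrt\vartheta)$ we have $\partial_\vartheta v_\vartheta=v_\vartheta\alpha_\vartheta/(2\vartheta)$.

## 3. The effective sample size of a design

Increments with a common value of $\alpha$ determine only one combination of $\sigma^2$ and $\vartheta$. We therefore measure how far $\alpha$ is from being constant, at all locations and scales of the design.

Enumerate $D$ in *maximin order*, a standard device for Gaussian fields [11, 18]: $z_1$ is arbitrary and $z_i$ maximizes the distance to $\{z_1,\dots,z_{i-1}\}$, with ties broken arbitrarily. Let $\ell_i\le\ell_i'$ be the distances from $z_i$ to its nearest and second nearest predecessor, where $\ell_1=\ell_1'=\ell_2'=\infty$. For $i\ge2$ put $r_i:=\ell_i/\ell_i'$.

Let $K:=100$. For $i\ge2$, we say that $z_i$ *sees* a pair of sites $(z,z')$ if
$$z,z'\in B(z_i,K\ell_i)\qquad\text{and}\qquad|z-z'|\ge\ell_i/2 .$$
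In this case $|z-z'|\asymp\ell_i$. For $a\in[0,1]$ let $\tau_1(a):=1$ and, for $i\ge2$,
$$\beta_i(a):=\max_{(z,z')\text{ seen by }z_i}|\alpha(z-z')-a|,\qquad\tau_i(a):=\beta_i(a)\vee\big(a(1-a)\sqrt{r_i}\big).$$
The second term reflects that the three sides of a triangle cannot share a slope in $(0,\infty)$. Finally, set
$$\mathcal I_p:=\min_{a\in[0,1]}\sum_{i=1}^n\tau_i(a)^p\quad(1\le p\le2),\qquad\mathcal I:=\mathcal I_2 .\tag{5}$$
Clearly $1\le\mathcal I\le\mathcal I_p\le n$. All results below hold for every maximin order.

**Lemma 3.1.** *Let $\lambda>0$.*

(i) *The set $D(\lambda):=\{z_i:\ell_i>\lambda\}$ has mutual distances larger than $\lambda$, and every site is within distance $\lambda$ of it.*

(ii) *For fixed $C$, a ball of radius $C\lambda$ contains $O(1)$ sites $z_i$ with $\ell_i'>\lambda$.*

(iii) *Every pair of distinct sites is seen by some site.*

The next two propositions are the core of the paper. The first shows that a change of $\vartheta$ can be compensated by a change of $\sigma^2$, up to an error controlled by the $\tau_i$.

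**Proposition 3.2.** *Let $\vartheta\in[1,2]$, $a\in[0,1]$ and $p\in[1,2)$. Define $\tau_i^\vartheta(a)$ like $\tau_i(a)$, with $\alpha_\vartheta$ in place of $\alpha$. Let $w:=v_\vartheta\cdot(\alpha_\vartheta-a)$ and $w(0):=0$. Then the kernel $w(z-z')$ satisfies*
$$\|w\|_D^2\lesssim(2-p)^{-9}\sum_{i=1}^n\tau_i^\vartheta(a)^p .$$

The second shows that no compensation can do much better, even if covariance matrices may be mixed. For $1\le\vartheta_-<\vartheta_+\le\bar\vartheta$, let $\mathcal C_-$ and $\mathcal C_+$ be the convex hulls of $\{\Sigma_\theta:\theta\in\Theta,\ \vartheta\le\vartheta_-\}$ and $\{\Sigma_\theta:\theta\in\Theta,\ \vartheta\ge\vartheta_+\}$, respectively.

**Proposition 3.3.** *There is a constant $I_0$ such that, if $\mathcal I\ge I_0$,*
$$\|\Sigma_+-\Sigma_-\|_D\gtrsim(\vartheta_+-\vartheta_-)\sqrt{\mathcal I}\qquad\text{for all }\Sigma_\pm\in\mathcal C_\pm .$$

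## 4. Parameter estimation

Suppose that $\mathcal I\ge I_0$. Otherwise, take any fixed point of $\Theta$ as the estimator.

Given $\vartheta_-<\vartheta_+$ as above, let $\Sigma_\pm\in\mathcal C_\pm$ be a closest pair with respect to $\|\cdot\|_D$ and consider the quadratic statistic
$$Y:=\Big\langle X_DX_D^\top-\frac{\Sigma_++\Sigma_-}2,\ \frac{\Sigma_+-\Sigma_-}{\|\Sigma_+-\Sigma_-\|_D}\Big\rangle_D .$$
The test for $(\vartheta_-,\vartheta_+)$ answers "up" if $Y>0$ and "down" otherwise. We extend it to all real $\vartheta_-<\vartheta_+$: the answer is "up" if $\vartheta_-<1$, and it is "down" if $\vartheta_-\ge1$ and $\vartheta_+>\bar\vartheta$.

Let $d_m:=2^{-m}(\bar\vartheta-1)$ and $\vartheta^{(0)}:=1$, and define
$$\vartheta^{(m+1)}:=\begin{cases}\vartheta^{(m)}+d_m,&\text{if the test for }(\vartheta^{(m)},\vartheta^{(m)}+d_m)\text{ answers up},\\ \vartheta^{(m)}-d_m,&\text{else, if the test for }(\vartheta^{(m)}-d_m,\vartheta^{(m)})\text{ answers down},\\ \vartheta^{(m)},&\text{otherwise.}\end{cases}$$
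Stop at the first $m=m_*$ with $d_m\le\mathcal I^{-1/2}$. Let $\hat\vartheta$ be the projection of $\vartheta^{(m_*)}$ onto $[1,\bar\vartheta]$, and let $\hat\sigma^2$ be the projection of $n^{-1}X_D^\top\Sigma_{(1,\hat\vartheta)}^{-1}X_D$ onto $[\underline\sigma^2,\bar\sigma^2]$.

**Theorem 4.1.** *For every design, $\hat\theta=(\hat\sigma^2,\hat\vartheta)$ satisfies*
$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta-\theta\|^2\lesssim\frac1{\mathcal I}.$$

This procedure operates on $n\times n$ matrices and is more expensive than the moment estimators in [12]. In return, it needs no assumption on the design.

## 5. Lower bounds

**Theorem 5.1.** *There is a constant $c>0$ such that, for every design and every $p\in[1,2)$,*
$$\inf_{\tilde\vartheta}\sup_{\theta\in\Theta}\mathbf P_\theta\Big(|\tilde\vartheta-\vartheta|\ge c\,(2-p)^{9/2}\,\mathcal I_p^{-1/2}\Big)\ge\frac13 ,$$
*where the infimum is over all estimators based on $X_D$. Together with Theorem 4.1,*
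$$\sup_{1\le p<2}\frac{(2-p)^9}{\mathcal I_p}\ \lesssim\ \mathcal R(D)\ \lesssim\ \frac1{\mathcal I_2}.\tag{6}$$

Hölder's inequality gives $\mathcal I_p\le\mathcal I\,(n/\mathcal I)^{1-p/2}$. The choice $2-p=1/\log(en/\mathcal I)$ thus yields statement (i) of the introduction.

**Corollary 5.2.** *For every design,*
$$\frac1{\mathcal I\,\log^9(en/\mathcal I)}\lesssim\mathcal R(D)\lesssim\frac1{\mathcal I}.$$
*Along any sequence of designs, $\mathcal R(D)=O(1/n)$ holds if and only if $\liminf\mathcal I/n>0$.*

The two sides of (6) have the same order whenever $\mathcal I_p\asymp\mathcal I_2$ for a fixed $p<2$. This is the case for all grids.

**Corollary 5.3.** *Let $D=\{t_0<\dots<t_N\}\times\{y_0<\dots<y_M\}$ with $\Delta_i=t_i-t_{i-1}$ and $\delta_k=y_k-y_{k-1}$. Define*
$$n_{\rm sp}:=\sum_{k=1}^M\Big(1+\sum_{i=1}^N1\wedge\frac{\Delta_i}{\delta_k^2}\Big),\qquad n_{\rm t}:=\sum_{i=1}^N\Big(1+\sum_{k=1}^M1\wedge\frac{\delta_k}{\sqrt{\Delta_i}}\Big).$$
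*Then*
$$\mathcal R(D)\asymp\frac1{1+n_{\rm sp}\wedge n_{\rm t}} .$$

Up to constants, $n_{\rm sp}$ counts every spatial gap $\delta_k$ once per observed time window of length $\delta_k^2$, and $n_{\rm t}$ is the analogous count for temporal gaps.

*Remark 5.4.* For $\Delta_i\asymp1/N$ and $\delta_k\asymp1/M$ we get $n_{\rm sp}\asymp M(N\wedge M^2)$ and $n_{\rm t}\asymp N(M\wedge\sqrt N)$. Hence $\mathcal R(D)\asymp(M^3\wedge N^{3/2})^{-1}$. For $b>0$, this removes from [12, Theorem 5.1] the logarithm, the rationality of $b$ and the restriction to increments. That the last restriction is unnecessary was conjectured there. The case $b=0$, which is admitted in that theorem but not for the joint estimators of [12], is not treated here.

## 6. Examples

In this section constants may also depend on the fixed ingredients of each example. We begin with a single moving sensor.

**Proposition 6.1.** *Let $f:[0,T]\to[b,1-b]$ be Hölder continuous of order $H\in[1/2,1]$.*

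(i) *If $H>3/4$, then $\mathcal R(D)\gtrsim1$ for all finite subsets $D$ of the graph of $f$.*

(ii) *Let $H\le3/4$ and assume that the oscillation of $f$ on every interval $I$ is at least $c|I|^H$. Then $D=\{(kT/n,f(kT/n)):1\le k\le n\}$ satisfies*
$$\mathcal I\asymp\begin{cases}n^{3-4H},&H<3/4,\\ \log n,&H=3/4.\end{cases}$$

Suitable Weierstrass functions satisfy the assumptions of (ii), see [9, Example 11.3]. Thus, one sensor may suffice for consistency at $H=3/4$ and even for the parametric rate at $H=1/2$.

Next, consider a row of sensors which are read once, one after another.

**Proposition 6.2.** *Let $D=\{(k\Delta,b+k\delta):0\le k<n\}$ be a design with $\delta=(1-2b)/n$ and $u:=\delta/(2\sqrt\Delta)\ge1$. Then, uniformly in $u$,*
$$\mathcal I\asymp1+n\,u^{-2}e^{-2u^2}.$$

An instantaneous snapshot does not separate the parameters, but a delay $\Delta\asymp\delta^2$ gives the parametric rate. In between, $u^2=c\log n$ with $0<c<1/2$ gives the risk $n^{-(1-2c)}$ up to logarithms.

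The last two examples concern the form of (5) and (6).

**Proposition 6.3.**

(i) *There are designs with $n\to\infty$ and $\mathcal R(D)\gtrsim1$ such that $\beta_i(0)\wedge\beta_i(1)\gtrsim1$ for all $i\ge2$.*

(ii) *There are designs with $n\to\infty$ and $\mathcal R(D)\lesssim1/(\mathcal I\log n)$.*

By (i), the minimum in (5) cannot be restricted to $a\in\{0,1\}$. By (ii), the bound $\mathcal R(D)\gtrsim1/\mathcal I$ fails in general.

## 7. Proofs of the main results

### 7.1. Proofs for the covariance estimates

**Proof of Lemma 3.1.** The sequence $(\ell_i)$ is non-increasing, and $|z_i-z_j|\ge\ell_i$ for $j<i$. Every site is within distance $\ell_i$ of $\{z_1,\dots,z_{i-1}\}$. This gives (i).

If three sites lie in a set of diameter at most $\lambda$, the last of them has $\ell_i'\le\lambda$. A covering argument gives (ii).

For (iii) let $d=|z-z'|$ and choose points of $D(d/4)$ within distance $d/4$ of $z$ and $z'$. They are distinct. The later one, $z_i$, satisfies $d/4<\ell_i\le3d/2$ and $z,z'\in B(z_i,5d/4)$. Hence it sees $(z,z')$. ∎

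Fix $\chi\in C_c^\infty(\mathbb R^2)$ with $\mathbf 1_{B(0,1)}\le\chi\le\mathbf 1_{B(0,2)}$ and let $\chi_\lambda(t,x):=\chi(t/\lambda^2,x/\lambda)$. For functions $f$ on a ball and $G$ on a product of two balls we use the norms
$$\|f\|_\circ^2:=\sum_{\partial}\|\partial f\|_{L^2}^2,\qquad\|G\|_\circ^2:=\sum_{\partial,\partial'}\|\partial_z\partial'_{z'}G\|^2_{L^2},\qquad\partial,\partial'\in\{\mathrm{id},\partial_x,\partial_x^2,\partial_t\}.$$
Then $\|f_1\otimes f_2\|_\circ=\|f_1\|_\circ\|f_2\|_\circ$, and smooth functions with bounded derivatives are bounded multipliers.

**Proof of Proposition 3.2.** We drop $\vartheta$ and $a$ from the notation. All estimates are uniform in $\vartheta\in[1,2]$ and $a\in[0,1]$. Put $\gamma:=a(1-a)$ and $\epsilon:=(2-p)/2\le1/2$.

*Step 1. Localization.* For $q\in D(\lambda)$ let
$$\phi_{\lambda,q}:=\chi_\lambda(\cdot-q)\prod_{\tilde q}\big(1-\chi_\lambda(\cdot-\tilde q)\big),$$
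where the product is over the predecessors of $q$. By Lemma 3.1(i), these functions sum to one on $D$, their supports lie in the boundedly overlapping balls $B(q,2\lambda)$, and $|\partial_t^k\partial_x^l\phi_{\lambda,q}|\lesssim\lambda^{-2k-l}$.

The function $\psi_\lambda:=\chi_{32\lambda}-\chi_{16\lambda}$ is supported in $\{16\lambda\le|\zeta|\le64\lambda\}$. Let $\lambda_0:=b/4$ and let $P=(\lambda,q,q')$ run through the finitely many triples with
$$\lambda\in\{2^{-j}\lambda_0:j\ge0\},\qquad q,q'\in D(\lambda),\qquad12\lambda\le|q-q'|\le68\lambda .$$
On $D\times D$ we have
$$w(z-z')=\big((1-\chi_{32\lambda_0})w\big)(z-z')+\sum_P\phi_{\lambda,q}(z)\,\phi_{\lambda,q'}(z')\,(\psi_\lambda v)(z-z')\,\big(\alpha(z-z')-a\big).\tag{7}$$
The first term is smooth and thus has bounded norm. In the summand for $P$, the last factor may be replaced by any smooth function which agrees with it on $E\times E'$, where
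$$E:=D\cap B(q,2\lambda),\qquad E':=D\cap B(q',2\lambda).$$

Whenever a single $P$ is considered, we rescale so that $\lambda=1$. This changes none of $\beta_i$, $r_i$, $\tau_i$. Define
$$\Omega_P:=\inf\big\{\|G\|_\circ:\ G\text{ smooth on }B(q,2)\times B(q',2),\ G=\alpha(z-z')-a\text{ on }E\times E'\big\}.$$
Since $8\le|z-z'|\le72$ on this box, $\Omega_P\lesssim1$.

The norm $\|\mathcal L_z\mathcal L_{z'}F\|_{L^2}$ is invariant when both variables are dilated and $F$ is scaled with degree one, which is the degree of $v$. Moreover, each point of $\mathbb R^4$ lies in the support of $O(1)$ summands in (7). As $\mathcal L_z\mathcal L_{z'}$ is a local operator, Proposition 2.1(iii) yields
$$\|w\|_D^2\lesssim1+\sum_P\Omega_P^2 .\tag{8}$$

*Step 2. Reduction to a local estimate.* With $C_0:=2000$, and in the units of $P$, set
$$\Gamma_P:=\sum_{i\ge2:\ z_i\in B(q,C_0)}\tau_i^p\Big(\ell_i^{\,\epsilon}\,\mathbf 1_{\{\ell_i\le C_0\}}+(\ell_i')^{\epsilon}\,\mathbf 1_{\{\ell_i'\le C_0\}}\Big).$$
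For given $i$ and $\lambda$, only $O(1)$ triples involve the index $i$. Summing a geometric series in $\lambda$ gives $\sum_P\Gamma_P\lesssim\epsilon^{-1}\sum_i\tau_i^p$. In view of (8) and $\tau_1=1$, it suffices to prove
$$\Omega_P^2\lesssim\epsilon^{-8}\,\Gamma_P.\tag{9}$$

Let $\beta_P:=\max_{E\times E'}|\alpha(z-z')-a|$. Let $s\le2$ be the smallest number with $E\subset B(q,s)$ and $E'\subset B(q',s)$. We claim that
$$\beta_P^p\lesssim\Gamma_P\qquad\text{and}\qquad(\gamma^2s)^{p/2}\lesssim\Gamma_P .\tag{10}$$

The later of $q$ and $q'$, say $z_i$, has $1<\ell_i\le|q-q'|\le68$ and sees all pairs in $E\times E'$. This proves the first bound.

If $s>0$, choose a site $y\in E\cup E'$ at distance $s$ from $q$ or $q'$. The sites $y,q,q'$ are within distance $s/4$ of three distinct points of $D(s/4)$. The last of these, $z_i$, satisfies $\ell_i>s/4$, $\ell_i'\le71$ and $z_i\in B(q,71)$. Thus
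$$\gamma^2s\le4\gamma^2r_i\ell_i'\le4\tau_i^2\ell_i',$$
and the second bound follows from $p/2\ge\epsilon$.

*Step 3. The case $a\le1/2$.* On $E\times E'$ we have $\alpha\le\bar a:=(a+\beta_P)\wedge1$. If $\bar a=0$, then $\Omega_P=0$. Otherwise, take the function $f$ from Lemma A.1 and apply Lemma A.2 to $f-a$. This gives
$$\Omega_P^2\lesssim\beta_P^2+s\,\bar a^2\log^8(e/\bar a)\lesssim\beta_P^2+\epsilon^{-8}s\,\bar a^{\,p}\lesssim\epsilon^{-8}\big(\beta_P^p+(\gamma^2s)^{p/2}\big),$$
since $a\le2\gamma$. Now (9) follows from (10).

*Step 4. The case $a>1/2$: extending the space coordinate.* Let $g:=1-a\le2\gamma$. As $\Omega_P\lesssim1$, we may assume $\Gamma_P\le1$. By (4), every pair seen by $z_i$ satisfies
$$(x-x')^2\lesssim(g+\beta_i)\,\ell_i^2.\tag{11}$$
Define
$$\mathcal J:=\{i:\ z_i\in B(q,4)\cup B(q',4),\ \ell_i'\le76\},\qquad\kappa:=\sum_{i\in\mathcal J}(g+\beta_i)\,\ell_i .$$
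Let $x_q$ be the space coordinate of $q$. We claim that, for every $L$-Lipschitz function $\varphi$ with $\varphi(0)=0$, the function $f(z):=\varphi(x-x_q)$ has a smooth extension $\tilde f$ from $E$ to $B(q,2)$ with
$$\|\tilde f\|_\circ^2\lesssim L^2\kappa.\tag{12}$$
The same then holds for $q'$ and $E'$.

To prove the claim, note that $\sum_{y\in D(2^{-k})}f(y)\phi_{2^{-k},y}$ equals $f$ on $D$ for large $k$. By telescoping, the following identity holds on $D$:
$$f=\sum_{y\in D(1)}\big(f(y)-f(q)\big)\phi_{1,y}+\sum_{k\ge0}\ \sum_{\substack{y\in D(2^{-k})\\ y'\in D(2^{-k-1})}}\big(f(y')-f(y)\big)\,\phi_{2^{-k},y}\,\phi_{2^{-k-1},y'} .$$
Discard all terms which vanish on $B(q,2)$. Call the resulting finite sum $\tilde f=\sum_{k\ge0}f_k$, where the first sum is included in $f_0$.

A remaining term of level $k$ involves two distinct sites in $B(q,4)$ at distance at most $4\cdot2^{-k}$. The later one, $z_i$, satisfies $2^{-k-1}<\ell_i\le4\cdot2^{-k}$ and sees this pair. Each $i$ arises from $O(1)$ terms. Besides its partner in $B(q,4)$, the site $z_i$ has a predecessor in the disjoint ball $B(q',4)$, because $\ell_i\le4$. Hence $i\in\mathcal J$.

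Let $c_k^2$ be the sum of the squared coefficients of level $k$. Then (11) gives $\sum_k2^kc_k^2\lesssim L^2\kappa$. By bounded overlap,
$$\|\partial_t^m\partial_x^lf_k\|_{L^2(\mathbb R^2)}\lesssim2^{k(2m+l)-3k/2}c_k .$$
For $k\le k'$ and $\partial\in\{\mathrm{id},\partial_x,\partial_x^2,\partial_t\}$, integration by parts on $\mathbb R^2$ yields
$$|\langle\partial f_k,\partial f_{k'}\rangle|\le\|\partial^2f_k\|_{L^2}\|f_{k'}\|_{L^2}\lesssim4^{-(k'-k)}\,(2^{k/2}c_k)\,(2^{k'/2}c_{k'}).$$
Summation over $k$ and $k'$ proves (12).

Since $\alpha$ is even in $x$ and $\alpha(t,0)=1$, we have $1-\alpha(t,x)=x^2\varrho(t,x)$ with $\varrho$ smooth away from the origin. Put $h_0:=x_q-x_{q'}$, $\mathsf x:=x-x_q$ and $\mathsf y:=x'-x_{q'}$. Then
$$\alpha(z-z')-a=\big[g-h_0^2\,\varrho(z-z')\big]-\varrho(z-z')\big[2h_0(\mathsf x-\mathsf y)+\mathsf x^2+\mathsf y^2-2\mathsf x\mathsf y\big].$$
Let $h:=\max_{E\times E'}|x-x'|$. We have $h^2\lesssim g+\beta_P$ and $|h_0|\le h$, as well as $|\mathsf x|,|\mathsf y|\le2h$ on $E\times E'$.

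Apply Lemma A.2 to the first bracket, whose value at $(q,q')$ is $\alpha(q-q')-a$. In the second bracket, extend $\mathsf x,\mathsf y$ by (12) with $\varphi(y)=y$, and extend $\mathsf x^2,\mathsf y^2$ by (12) with $\varphi(y)=y^2\wedge4h^2$. We obtain
$$\Omega_P^2\lesssim\beta_P^2+h^4s+h^2\kappa+\kappa^2\lesssim\beta_P^2+\gamma^2s+g\kappa+\kappa^2 .$$
The first two terms on the right are $O(\Gamma_P)$ by (10). Since $g\sqrt{r_i}\le2\tau_i$ and $\ell_i=r_i\ell_i'$, we also have
$$g\kappa\lesssim\sum_{i\in\mathcal J}\tau_i^2\ell_i'\lesssim\Gamma_P\qquad\text{and}\qquad\kappa\lesssim\sum_{i\in\mathcal J}\tau_i\ell_i'.\tag{13}$$
It remains to bound $\kappa^2$.

*Step 5. A packing estimate.* For $k\ge-6$ let $\mathcal J_k:=\{i\in\mathcal J:2^{-k}<\ell_i'\le2^{1-k}\}$. We show that $\#\mathcal J_k\lesssim4^k$.

Choose $C_1\ge1$ such that $\alpha(t,x)\le1/4$ whenever $|x|\ge C_1\sqrt{|t|}$. Cut each of $B(q,4)$ and $B(q',4)$ into $O(4^k)$ time slabs of duration $4^{-k}$. In each slab, select a maximal family of sites whose space coordinates are at least $C_12^{-k}$ apart. By Lemma 3.1(ii), $\#\mathcal J_k$ is bounded by a multiple of the total number of selected sites.

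Two spatially consecutive selected sites of a slab form a pair with $\alpha\le1/4$. This pair is seen by some $z_i\in B(q,C_0)$ with $\beta_i\ge1/4$ and $2^{-k}\lesssim\ell_i\le16$. A given $z_i$ sees $O(1)$ such pairs per slab, because they span non-overlapping intervals of length at least $\ell_i/2$. It sees pairs in only $O(4^k\ell_i^2)$ slabs. Summing over the indices $i$ obtained in this way,
$$\#\mathcal J_k\lesssim4^k\Big(1+\sum_i\ell_i^2\Big)\lesssim4^k(1+\Gamma_P)\lesssim4^k .$$

Hölder's inequality now gives
$$\sum_{i\in\mathcal J_k}\tau_i\ell_i'\lesssim2^{-k}\,4^{k(1-1/p)}\big(2^{k\epsilon}\Gamma_P\big)^{1/p}=2^{-k\epsilon/p}\,\Gamma_P^{1/p}.$$
By (13), $\kappa^2\lesssim\epsilon^{-2}\Gamma_P^{2/p}\le\epsilon^{-2}\Gamma_P$. This completes the proof of (9). ∎

**Proof of Proposition 3.3.**

*Step 1. Reduction to an operator on $\mathcal H$.* By Proposition 2.1(i),
$$\Sigma_\pm=\rho_\pm\int(S_\vartheta-v_\vartheta)\,\pi_\pm(d\vartheta),$$
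where $\rho_\pm\asymp1$ and $\pi_-,\pi_+$ are probability measures on $[1,\vartheta_-]$ and $[\vartheta_+,\bar\vartheta]$. Set $V_\pm:=\int v_\vartheta\,d\pi_\pm$ and
$$\varepsilon:=\frac{\int\sqrt\vartheta\,d\pi_+}{\int\sqrt\vartheta\,d\pi_-}-1,\qquad A:=\frac1\varepsilon\Big(\frac{V_+}{V_-}-1\Big),\qquad a:=\frac1\varepsilon\Big(\frac{\rho_-}{\rho_+}-1\Big)\in\mathbb R .$$
Then
$$\varepsilon\asymp\iint(\vartheta'-\vartheta)\,\pi_-(d\vartheta)\,\pi_+(d\vartheta')\ge\vartheta_+-\vartheta_- .$$
With $w:=V_-\cdot(A-a)$ we have $\rho_+V_+-\rho_-V_-=\rho_+\varepsilon w$. The smooth part of $\Sigma_+-\Sigma_-$ has norm $O(\varepsilon(1+|a|))$. It therefore suffices to prove
$$\|w\|_D^2\gtrsim(1+a^2)(\mathcal I-1).\tag{14}$$

Let $\mathcal H_D:=\operatorname{span}\{e_z-e_{z'}:z,z'\in D\}$, which has dimension $n-1$. Let $U$ be the self-adjoint operator on $\mathcal H$ which vanishes on $\mathcal H_D^\perp$ and represents the form $\hat\mu\mapsto-\frac12\sum\mu_z\mu_{z'}w(z-z')$ on $\mathcal H_D$. Thus, for $z,z',y\in D$,
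$$2\big\langle U(e_z-e_{z'}),e_z-e_y\big\rangle=w(z-z')+w(z-y)-w(z'-y).\tag{15}$$
The norm $\|w\|_D$ is the Hilbert–Schmidt norm of the form $w$ on $\mathbb R^D$ with the inner product $\Sigma_*$. The inequality in Proposition 2.1(iv) hence implies
$$J:=\|U\|_{\rm HS}^2\lesssim\|w\|_D^2 .$$

By the identity in Proposition 2.1(iv), on $\mathcal H_D$ we have $U=U_1-aU_0$ with $\|U_1\|\lesssim1$ and $U_0\asymp\mathrm{Id}$. If $|a|$ exceeds a suitable constant, then $J\gtrsim a^2(n-1)$ and (14) holds. From now on we assume $|a|\lesssim1$, so that $\|U\|\lesssim1$.

The function $A$ depends only on the slope, with $A(0)=1$ and $A(\infty)=0$. At fixed $x$ we have $u\,\partial_u\log v_\vartheta=-\alpha_\vartheta$. Hence
$$-\varepsilon uA'(u)=V_-^{-2}\iint v_\vartheta v_{\vartheta'}\,(\alpha_{\vartheta'}-\alpha_\vartheta)\,\pi_-(d\vartheta)\,\pi_+(d\vartheta').$$
By (4), $\alpha_{\vartheta'}-\alpha_\vartheta\asymp u(u\wedge1)\int_\vartheta^{\vartheta'}e^{-u^2/s}\,ds$. Consequently,
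$$-A'(u)\asymp(u\wedge1)\int e^{-u^2/s}\,\varpi(ds)$$
for a probability measure $\varpi$ on $[1,\bar\vartheta]$. This relation and its integrals over $[0,u]$ and $[u,\infty)$ give
$$-A'\gtrsim-\alpha',\qquad1-A(\zeta)\asymp\frac{x^2}{|\zeta|^2},\qquad-uA'(u)\gtrsim A(u)\big(1-A(u)\big).\tag{16}$$

Let $a_*$ be the projection of $a$ onto $[0,1]$ and $g:=1-a_*$. Let $\bar\beta_i$ be the maximum of $|A(z-z')-a|$ over the pairs seen by $z_i$. For $a_0:=\alpha(A^{-1}(a_*))$, the first bound in (16) gives
$$\beta_i(a_0)\lesssim\bar\beta_i,\qquad a_0\lesssim a_*,\qquad1-a_0\lesssim1-a_* .$$
Thus, (14) follows once we have shown
$$\sum_{i\ge2}\bar\beta_i^2\lesssim J\qquad\text{and}\qquad a_*^2(1-a_*)^2\sum_{i\ge3}r_i\lesssim J.\tag{17}$$

*Step 2. Distributing $J$ over dyadic boxes.* For $k\in\mathbb Z$, let $\Pi_k$ be multiplication by the indicator of $\{2^{k-1}<|(\omega,\xi)|\le2^k\}$. The map $F_k(z):=U\Pi_ke_z$ is smooth with values in $\mathcal H_D$. Plancherel's theorem, applied to its coordinates in an orthonormal basis, gives
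$$\int_{\mathbb R^2}\|\partial_t^m\partial_x^lF_k(z)\|^2\,dz\lesssim2^{2k(2m+l)-4k}\,\|\Pi_kU\|_{\rm HS}^2.\tag{18}$$

Partition $\mathbb R^2$ into the half-open dyadic boxes $Q$ of size $4^{-k}\times2^{-k}$, said to be of generation $k$. Let $Q^*$ be the $2K2^{-k}$-neighborhood of $Q$ and define
$$m_Q:=\sup_{Q^*}\Big(2^{k/2}\|F_k\|+2^{-k/2}\|\partial_xF_k\|+2^{-3k/2}\|\partial_tF_k\|\Big).$$
Since $\|U\|\lesssim1$ and $\|\Pi_ke_z\|\lesssim2^{-k/2}$, with the analogous bounds for derivatives, we have $m_Q\lesssim1$. The rescaled Sobolev inequality
$$\sup_{Q^*}\|F\|^2\lesssim2^{3k}\sum_{m,l\le1}2^{-2k(2m+l)}\int_{Q^*}\|\partial_t^m\partial_x^lF\|^2$$
and (18) yield, summing over all generations,
$$\sum_Qm_Q^2\lesssim\sum_k\|\Pi_kU\|_{\rm HS}^2=J .$$

Write $m(k,z):=m_Q$ for the box $Q\ni z$ of generation $k$. Let $n_s(Q)\le8^s$ be the number of subboxes of $Q$ which lie $s$ generations below $Q$ and meet $D$. Set
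$$\Lambda_s:=\sum_Qm_Q^2\,n_s(Q)\lesssim8^sJ.\tag{19}$$

*Step 3. Matrix elements of $U$.* Define integers $j_i'\le j_i$ by $2^{-j_i}<\ell_i\le2^{1-j_i}$ and $2^{-j_i'}<\ell_i'\le2^{1-j_i'}$. We attach to each index $i$ three sites $z,z',y$ and two integers $j'\le j$, in one of two ways.

* Type I, for $i\ge2$: $(z,z')$ is a pair attaining $\bar\beta_i$, $y=z'$ and $j=j'=j_i$.
* Type II, for $i\ge3$: $z=z_i$, the sites $z'$ and $y$ are its nearest and second nearest predecessor, $j=j_i$ and $j'=j_i'$.

Let
$$\mu:=2^{j/2}(e_z-e_{z'}),\qquad\nu:=2^{j'/2}(e_z-e_y),\qquad h_i:=2^j|x_z-x_{z'}|+2^{j'}|x_z-x_y| .$$
Then $\|\mu\|,\|\nu\|,h_i\lesssim1$. For either type we claim that
$$|\langle U\mu,\nu\rangle|\lesssim\eta_i+h_i^2\sum_{s\ge1}2^{-s}m_{i,s},\qquad\sum_i\eta_i^2\lesssim J,\qquad\sum_im_{i,s}^2\lesssim\Lambda_s,\tag{20}$$
with $m_{i,s}:=m(j'-s,z_i)$ and suitable $\eta_i\ge0$. The last bound holds because, by Lemma 3.1(ii), a box of generation $j'$ contains $O(1)$ sites with $\ell_i'>2^{-j'}$.

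The triangle inequality and the mean value theorem give
$$\|U\Pi_k\mu\|\lesssim\begin{cases}2^{-(k-j)/2}\big(m(k,z)+m(k,z')\big),&k\ge j,\\ \big(h_i2^{-(j-k)/2}+2^{-3(j-k)/2}\big)\,m(k,z_i),&k<j.\end{cases}$$
The same holds for $\nu$ with $(j',y)$ in place of $(j,z')$. Replacing $m$ by $1$ gives bounds for $\|\Pi_k\mu\|$ and $\|\Pi_k\nu\|$. Split $\mu=\mu_++\mu_-$ with $\mu_-:=\sum_{k<j'}\Pi_k\mu$, and split $\nu$ in the same way. Then
$$|\langle U\mu,\nu\rangle|\lesssim\|U\mu_+\|+\|U\nu_+\|+|\langle U\mu_-,\nu_-\rangle| .$$

Consider $\|U\mu_+\|$ and fix the offset $k-j$. If a given box $Q$ of generation $k\ge j'$ occurs in the bound for the index $i$, then $z_i$ is within distance $O(\lambda)$ of $Q$ and $\ell_i'>\lambda$, where $\lambda=2^{-(k\wedge j)}$. By Lemma 3.1(ii), this happens for $O(1)$ indices. The weights $2^{-|k-j|/2}$ are summable, so Minkowski's inequality gives $\sum_i\|U\mu_+\|^2\lesssim J$. The same argument with $\lambda=2^{-j'}$ applies to $\nu_+$.

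Expand $\langle U\mu_-,\nu_-\rangle$ in both frequencies and let $U$ act on the factor with the higher frequency. This gives
$$|\langle U\mu_-,\nu_-\rangle|\lesssim\sum_{s\ge1}\big(h_i2^{-s/2}+2^{-3s/2}\big)^2m_{i,s}\lesssim\sum_{s\ge1}\big(h_i^22^{-s}+8^{-s}\big)\,m_{i,s}.$$
By (19), the sequence $(\sum_s8^{-s}m_{i,s})_i$ has $\ell^2$-norm $O(\sqrt J)$. This proves (20).

*Step 4. Large values of $\bar\beta_i$.* For type I, (2) and (15) give $|\langle U\mu,\nu\rangle|\asymp\bar\beta_i$, and (16) gives $h_i^2\lesssim g+\bar\beta_i$. Split the series in (20) at a large fixed index, using (19) for its initial part and $m_{i,s}\lesssim1$ for its tail. We obtain
$$\bar\beta_i\le\tilde\eta_i+\tfrac16(g+\bar\beta_i),\qquad\sum_i\tilde\eta_i^2\lesssim J .$$
On $\mathcal B:=\{i:\bar\beta_i>g/2\}$ this implies $\bar\beta_i\le2\tilde\eta_i$. Hence
$$g^2\,\#\mathcal B\lesssim\sum_{i\in\mathcal B}\bar\beta_i^2\lesssim J.\tag{21}$$

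*Step 5. Away from $\mathcal B$ the design is thin.* We improve (19) to
$$g^2\Lambda_s\lesssim2^{3s/2}J.\tag{22}$$
We may assume $g>0$. For an integer $s_0$ to be fixed, call a box $Q$ *thick* if $n_{s_0}(Q)>2^{3s_0/2}$.

A box $Q$ of generation $k$ contains at least $n_{s_0}(Q)/4$ sites with mutual distances in $[2^{-k-s_0},2^{-k}]$. Suppose that none of their pairs is seen by a site with index in $\mathcal B$. By Lemma 3.1(iii), all these pairs then satisfy $g/2\le1-A\le3g/2$, and (16) gives
$$|x-x'|\asymp\sqrt g\,|z-z'| .$$
Their space coordinates are thus $c\sqrt g\,2^{-k-s_0}$-separated and lie in an interval of length $C\sqrt g\,2^{-k}$. It follows that $n_{s_0}(Q)\le C'2^{s_0}$ with $C'$ independent of $s_0$ and $g$.

Fix $s_0$ with $C'\le2^{s_0/2}$. Then every thick box of generation $k$ contains a pair at distance $\asymp2^{-k}$ which is seen by some $z_i$ with $i\in\mathcal B$. Each $i$ serves $O(1)$ boxes, so there are $O(\#\mathcal B)$ thick boxes.

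For every box $Q$ of generation $k$ and every integer $l\ge0$,
$$n_{(l+1)s_0}(Q)\le2^{3s_0/2}\,n_{ls_0}(Q)+8^{s_0}\,\#\{\text{thick }Q'\subset Q\text{ of generation }k+ls_0\}.$$
Iterate this inequality and use that $n_s(Q)$ is non-decreasing in $s$. With $k(Q')$ denoting the generation of $Q'$,
$$n_s(Q)\lesssim2^{3s/2}\Big(1+\sum_{Q'\subset Q\text{ thick}}2^{-3(k(Q')-k)/2}\Big).$$
Multiply by $m_Q^2\lesssim1$ and sum over $Q$. The sum over the ancestors of a fixed $Q'$ is geometric, whence $\Lambda_s\lesssim2^{3s/2}(J+\#\mathcal B)$. Together with (21), this proves (22).

Since $\sum_s2^{-s}2^{3s/4}<\infty$, we conclude for both types that
$$\sum_i\Big(g\sum_{s\ge1}2^{-s}m_{i,s}\Big)^2\lesssim J.\tag{23}$$
For type I and $i\notin\mathcal B$ we have $h_i^2\lesssim g$. Therefore (20), (21) and (23) give the first bound in (17).

*Step 6. Triangles.* Consider type II. Put $\zeta_1:=z-z'$, $\zeta_2:=z-y$, $\zeta_3:=z'-y$ and $A_l:=A(\zeta_l)$. We have
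$$|\zeta_1|=\ell_i,\qquad|\zeta_2|=\ell_i',\qquad|\zeta_3|\ge\ell_i\vee(\ell_i'-\ell_i)\ge\ell_i'/2 .$$
The pair $(z,z')$ is seen by $z_i$, and $(z,y)$ is seen by some $z_{i^*}$. By Lemma 3.1(ii), the map $i\mapsto i^*$ has bounded multiplicity. Hence $\tilde\beta_i:=\bar\beta_i+\bar\beta_{i^*}$ satisfies $\sum_i\tilde\beta_i^2\lesssim J$.

As $h_i^2\lesssim g+\tilde\beta_i$, it follows from (20) and (23) that $\sum_i|\langle U\mu,\nu\rangle|^2\lesssim J$. The right-hand side of (15) equals
$$V_-(\zeta_3)(A_2-A_3)+V_-(\zeta_1)(A_1-a)+\big(V_-(\zeta_2)-V_-(\zeta_3)\big)(A_2-a).$$
By (2), the last two terms are $O(\ell_i\tilde\beta_i)$. Dividing by $\sqrt{\ell_i\ell_i'}$ yields $r_i^{-1/2}|A_2-A_3|\lesssim|\langle U\mu,\nu\rangle|+\tilde\beta_i$, and so
$$\sum_{i\ge3}r_i^{-1}(A_2-A_3)^2\lesssim J.\tag{24}$$
If $a_*\in\{0,1\}$, the second bound in (17) is trivial. Otherwise $a_*=a$, and Lemma A.3 gives
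$$a(1-a)\sqrt{r_i}\lesssim\tilde\beta_i+r_i^{-1/2}|A_2-A_3| .$$
Squaring and summing completes the proof of (17). ∎

### 7.2. Proof for the estimator

**Proof of Theorem 4.1.** The claim is trivial if $\mathcal I<I_0$. Otherwise, call the answer "up" wrong if $\vartheta\le\vartheta_-$, and the answer "down" wrong if $\vartheta\ge\vartheta_+$. The answers prescribed for thresholds outside $[1,\bar\vartheta]$ are never wrong.

For the other tests let $d:=\|\Sigma_+-\Sigma_-\|_D$. Since $\Sigma_\pm$ is a closest pair of two convex sets, $\mathbf E_\theta Y\ge d/2$ if $\vartheta\ge\vartheta_+$ and $\mathbf E_\theta Y\le-d/2$ if $\vartheta\le\vartheta_-$. By Proposition 2.1(ii),
$$\operatorname{Var}_\theta Y=2d^{-2}\big\|\Sigma_\theta^{1/2}\Sigma_*^{-1}(\Sigma_+-\Sigma_-)\Sigma_*^{-1}\Sigma_\theta^{1/2}\big\|_{\rm HS}^2\lesssim1 .$$
The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. By Markov's inequality and Proposition 3.3, a wrong answer has probability $O((\vartheta_+-\vartheta_-)^{-4}\mathcal I^{-2})$.

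Suppose that no wrong answer occurs before step $m$. Checking the three cases of the recursion shows by induction that $|\vartheta^{(m)}-\vartheta|\le2d_m$. The later steps add up to at most $2d_m$, so $|\hat\vartheta-\vartheta|\le4d_m$.

On this event, $\vartheta^{(m)}\in1+d_m\mathbb Z$ takes one of at most five deterministic values. The first wrong answer therefore occurs at step $m$ with probability $O(d_m^{-4}\mathcal I^{-2})$, and
$$\mathbf E_\theta(\hat\vartheta-\vartheta)^2\lesssim d_{m_*}^2+\sum_{m<m_*}d_m^{-2}\,\mathcal I^{-2}\lesssim\mathcal I^{-1}.$$

Finally, $\tilde\sigma^2:=n^{-1}X_D^\top\Sigma_{(1,\vartheta)}^{-1}X_D$ is distributed as $\sigma^2\chi^2_n/n$. By Proposition 2.1(ii),
$$|\hat\sigma^2-\sigma^2|\lesssim|\tilde\sigma^2-\sigma^2|+\tilde\sigma^2|\hat\vartheta-\vartheta|\lesssim|\tilde\sigma^2-\sigma^2|+|\hat\vartheta-\vartheta| .$$
The result follows from $\mathcal I\le n$. ∎

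### 7.3. Proofs of the lower bounds

**Proof of Theorem 5.1.** Let $a$ attain the minimum defining $\mathcal I_p$. For $\vartheta\in[1,2]$ write $\alpha_\vartheta=\Phi_\vartheta\circ\alpha$, where $\Phi_\vartheta$ is an increasing bijection of $[0,1]$, and put $a_\vartheta:=\Phi_\vartheta(a)$. By (4),
$$\Phi_\vartheta'(\alpha(u))\asymp e^{u^2(1-1/\vartheta)}\lesssim\alpha(u)^{1/\vartheta-1}.$$
Hence $|\Phi_\vartheta(y)-\Phi_\vartheta(y')|\lesssim|y-y'|^{1/\vartheta}$, which implies $\tau_i^\vartheta(a_\vartheta)\lesssim\tau_i(a)^{1/\vartheta}$.

Let $p':=1+p/2$. If $\vartheta\le1+(2-p)/4$, then $p'/\vartheta\ge p$. Proposition 3.2 with the exponent $p'$ then gives
$$\|v_\vartheta\cdot(\alpha_\vartheta-a_\vartheta)\|_D^2\lesssim(2-p)^{-9}\,\mathcal I_p.\tag{25}$$

Consider the curve $\theta(\vartheta):=(\vartheta\rho(\vartheta),\vartheta)$, where
$$\rho(\vartheta):=\frac{\underline\sigma^2+\bar\sigma^2}2\exp\Big(-\int_1^\vartheta\frac{a_s}{2s}\,ds\Big).$$
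Let $\varepsilon:=c_0(2-p)^{9/2}\mathcal I_p^{-1/2}$. For small $c_0$ we have $\varepsilon\le(2-p)/4$, and the curve stays in $\Theta$ for $\vartheta\in[1,1+\varepsilon]$. By Proposition 2.1(i),
$$\frac d{d\vartheta}\Sigma_{\theta(\vartheta)}=\frac14\,\frac d{d\vartheta}(\rho S_\vartheta)-\frac\rho{8\vartheta}\,v_\vartheta\cdot(\alpha_\vartheta-a_\vartheta).$$
The first term is a smooth kernel. Integrating and using (25), we get $\|\Sigma_1-\Sigma_0\|_D\lesssim c_0$ for $\Sigma_0:=\Sigma_{\theta(1)}$ and $\Sigma_1:=\Sigma_{\theta(1+\varepsilon)}$.

By Proposition 2.1(ii), for small $c_0$ the eigenvalues $\lambda_l$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum_l\lambda_l^2\le1/4$. The Kullback–Leibler divergence of the two laws is then
$$\frac12\sum_l\big(\lambda_l-\log(1+\lambda_l)\big)\le\frac12\sum_l\lambda_l^2\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The two-point argument [20, Chapter 2] shows that every estimator misses $\vartheta$ by at least $\varepsilon/2$ with probability at least $3/8$ under one of the two parameters. ∎

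**Proof of Corollary 5.3.** In view of (6), it suffices to show
$$1+n_{\rm sp}\wedge n_{\rm t}\lesssim\mathcal I_2\le\mathcal I_1\lesssim1+n_{\rm sp}\wedge n_{\rm t}.$$
The number $N_k:=1+\sum_i(1\wedge\Delta_i/\delta_k^2)$ is the length of $\bigcup_i[t_i,t_i+\delta_k^2]$ divided by $\delta_k^2$. For fixed $c>0$, it is therefore comparable to the maximal size of a $c\delta_k^2$-separated set of observation times.

Let $j\ge2$ and $\tau_j(1)\ne0$. Then $B(z_j,K\ell_j)$ contains sites at two locations, so $\ell_j\ge\delta_k/K$ for a gap $k$ adjacent to the location of $z_j$. For fixed $k$, these sites lie at two locations and are $\delta_k/K$-separated. Their number is $O(N_k)$, which gives $\mathcal I_1\lesssim1+n_{\rm sp}$. Exchanging the roles of time and space and taking $a=0$ gives $\mathcal I_1\lesssim1+n_{\rm t}$.

Conversely, for each $k$ take a largest $\delta_k^2$-separated set of observation times $t$ and form the pairs $((t,y_{k-1}),(t,y_k))$. There are $\asymp n_{\rm sp}$ such pairs. Each of them is seen by some site, and each site sees $O(1)$ of them. Hence at least $c\,n_{\rm sp}$ sites see a pair with $\alpha=0$. Likewise, at least $c\,n_{\rm t}$ sites see a pair with $\alpha=1$. For any $a$, we have $\beta_j(a)\ge1/2$ throughout one of these two groups. ∎

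### 7.4. Proofs for the examples

We first record that
$$\sum_{i\ge2}r_i\gtrsim n\quad\text{implies}\quad\mathcal I\asymp1+\min\Big\{\sum_{i\ge2}\beta_i(0)^2,\ \sum_{i\ge2}\beta_i(1)^2\Big\}.\tag{26}$$
Indeed, for $a\le1/2$ we have $\beta_i(0)\le\beta_i(a)+a$ and $na^2\lesssim a^2(1-a)^2\sum_ir_i$. The case $a\ge1/2$ is symmetric.

The premise of (26) holds in Propositions 6.1(ii) and 6.2 for $n\ge3$. There, any three sites which are consecutive in time have a diameter comparable to the minimal distance in $D$. The last of them in the maximin order thus has $r_i\gtrsim1$.

**Proof of Proposition 6.1.** On the graph of $f$ we have $|z-z'|\asymp\sqrt{|t-t'|}$. Hence $\#D(2^{-j})\lesssim4^j$ for $j\ge0$, and (4) gives $\beta_i(1)\lesssim\ell_i^{4H-2}$ and $\beta_i(0)\gtrsim1$. Consequently,
$$\mathcal I_p\lesssim\sum_{j\ge0}4^{j(1-p(2H-1))}.$$
If $H>3/4$, the series converges for some $p<2$, and (i) follows from (6).

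In (ii), only levels with $4^j\lesssim n$ occur. Taking $p=2$ gives the asserted upper bound for $\mathcal I$.

For the converse, let $4^j\le c'n$ with $c'$ small and divide $[0,T]$ into $4^j$ equal intervals. By the oscillation bound and Hölder continuity, each interval contains two observation times with $|f(t)-f(t')|\gtrsim4^{-jH}$. Hölder continuity also forces $|t-t'|\asymp4^{-j}$. The corresponding pair is seen by a site with $\ell_i\asymp2^{-j}$ and $\beta_i(1)\gtrsim4^{-j(2H-1)}$. Each site is used $O(1)$ times. Therefore
$$\sum_i\beta_i(1)^2\gtrsim\sum_{j:\,4^j\le c'n}4^{j(3-4H)},$$
and (26) applies. ∎

**Proof of Proposition 6.2.** A pair at lag $k$ has slope $u\sqrt k$. Thus $\beta_i(0)\le\alpha(u)$ and $\beta_i(1)\ge1-\alpha(1)$. Each of the $n-1$ pairs at lag one is seen by some site, and each site sees $O(1)$ of them. Hence $\sum_i\beta_i(0)^2\asymp n\,\alpha(u)^2$. The claim follows from (26) and (4). ∎

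**Proof of Proposition 6.3.** (i) Let $\lambda_k:=c\,8^{-k^2}$ with $c$ small, and let
$$D:=\Big\{(0,b)+\sum_{k=1}^m\iota_k\,(\lambda_k^2,2\lambda_k):\ \iota\in\{0,1\}^m\Big\}.$$
Two sites whose digits first differ at position $k$ have distance $2\lambda_k(1+O(64^{-k}))$ and slope $1+O(64^{-k})$. In particular, $\beta_i(0)\wedge\beta_i(1)\gtrsim1$.

The maximin order visits every string of the first $k-1$ digits before it repeats one. For each $k$, it therefore produces $2^{k-1}$ sites with $\ell_i\asymp\lambda_k$ and $r_i\lesssim\lambda_k/\lambda_{k-1}$. For large $k$, these sites see only pairs which first differ at position $k$. Thus $\tau_i(\alpha(1))\lesssim8^{-k}$ and $\mathcal I_1\lesssim1$. Now apply (6).

(ii) With $\zeta_2,\zeta_3$ as in Step 6 of the proof of Proposition 3.3, let
$$\mathcal I':=n\wedge\sum_{i\ge3}r_i^{-1}\big(\alpha(\zeta_2)-\alpha(\zeta_3)\big)^2 .$$
By (24) and the first bound in (16), estimate (14) remains true with $\mathcal I\vee\mathcal I'$ in place of $\mathcal I$. The proofs of Proposition 3.3 and Theorem 4.1 use only (14) and the bound by $n$. They therefore give $\mathcal R(D)\lesssim1/(\mathcal I\vee\mathcal I')$.

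Let $n=2m$ be large, $u^2:=\frac14\log n$, $\delta:=(1-2b)/m$ and $\Delta:=\delta^2/(4u^2)$. Consider
$$D:=\big\{(k\Delta,\,b+k\delta),\ (k\Delta,\,b+(k+u^{-2})\delta):\ 0\le k<m\big\}.$$
All slopes are at least $u-1/u$. Taking $a=0$ gives $\mathcal I\lesssim1+n\,\alpha(u)^2\lesssim\sqrt n/\log n$.

For each of the last $m$ sites in the maximin order, the nearest predecessor is observed at the same time, and the second nearest at an adjacent time. Hence $r_i\asymp u^{-2}$, and the slopes of $\zeta_2$ and $\zeta_3$ are $u$ and $u\pm1/u$ in some order. By (4), $|\alpha(\zeta_2)-\alpha(\zeta_3)|\asymp e^{-u^2}/u$. We conclude that
$$\mathcal I'\gtrsim n\,e^{-2u^2}=\sqrt n\gtrsim\mathcal I\log n. \qquad ∎$$

### 7.5. Proofs for Section 2

**Proof of Proposition 2.1.** Let $p_s(x):=(4\pi s)^{-1/2}e^{-x^2/(4s)}$ and let
$$p_s^{\rm Dir}(x,x'):=\sum_{k\in\mathbb Z}\big(p_s(x-x'+2k)-p_s(x+x'+2k)\big)$$
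be the Dirichlet heat kernel. The stationary solution is
$$X_t(x)=\sigma\int_{-\infty}^t\int_0^1p^{\rm Dir}_{\vartheta(t-s)}(x,y)\,W(ds,dy).$$

(i) Since $\partial_tv=\partial_x^2v=2p_t$ for $t>0$, we have
$$v(t,x)=|x|+2\int_0^{|t|}p_s(x)\,ds=2\sqrt{|t|/\pi}\,\Big(e^{-u^2}+2u\int_0^ue^{-s^2}ds\Big).$$
This gives (3). It also gives smoothness away from the origin, because all derivatives of $p_s(x)$ vanish as $s\downarrow0$, locally uniformly in $x\ne0$.

By the Itô isometry, the covariance equals $\frac{\sigma^2}{2\vartheta}\int_{\vartheta|t-t'|}^\infty p_s^{\rm Dir}(x,x')\,ds$. The integral over $(0,\infty)$ is $x\wedge x'-xx'$. Thus (i) holds with
$$S_\vartheta(z,z')=x+x'-2xx'-2\int_0^{\vartheta|t-t'|}\big(p_s^{\rm Dir}(x,x')-p_s(x-x')\big)\,ds .$$
The integrand consists of heat kernels whose arguments stay away from zero, locally uniformly on $(0,1)^2$. It vanishes to infinite order at $s=0$, so $S$ is smooth.

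(ii) and (iii). Define $\mathcal G:L^2(\mathbb R\times(0,1))\to\mathbb R^D$ by
$$\mathcal Gf(t,x):=\int_{-\infty}^t\int_0^1p_{t-s}^{\rm Dir}(x,y)f(s,y)\,dy\,ds .$$
Then $\Sigma_*=\mathcal G\mathcal G^*$, and $\mathcal G\mathcal Lf=f|_D$ for $f\in C_c^\infty(\mathbb R\times(0,1))$. Hence $\mathcal G$ is onto, $\Sigma_*$ is positive definite, and $\Sigma_*^{-1/2}\mathcal G$ has norm one. The matrix of $F$ is $\mathcal G\mathcal K\mathcal G^*$, where $\mathcal K$ is the integral operator with kernel $\mathcal L_z\mathcal L_{z'}F$. This proves (iii).

The expansion of $X$ into independent Ornstein–Uhlenbeck modes gives
$$\mu^\top\Sigma_\theta\,\mu=\frac{\sigma^2}\pi\sum_{l\ge1}\int_{\mathbb R}\frac{\big|\sum_{(t,x)\in D}\mu_{(t,x)}\,e^{\mathrm i\omega t}\sin(\pi lx)\big|^2}{\omega^2+\vartheta^2\pi^4l^4}\,d\omega ,$$
which implies the inequalities in (ii).

(iv) From $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi y)\,\xi^{-2}d\xi$ we obtain
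$$v_\vartheta(t,x)=\frac1\pi\int\frac{1-e^{-\vartheta\xi^2|t|}\cos\xi x}{\xi^2}\,d\xi=\frac1{\pi^2}\iint\frac{\vartheta\,(1-\cos(\omega t+\xi x))}{\omega^2+\vartheta^2\xi^4}\,d\omega\,d\xi .$$
This yields the identity.

Let $F\in C_c^\infty$ be a fixed cutoff of $S_1$ which agrees with it on the observation window. Fourier inversion and the Cauchy–Schwarz inequality give $|\mu^\top F\mu|\lesssim\|\mathcal L_z\mathcal L_{z'}F\|_{L^2}\|\hat\mu\|_{\mathcal H}^2$. By (i), $\mu^\top\Sigma_*\mu=\frac14\mu^\top F\mu+\frac12\|\hat\mu\|_{\mathcal H}^2$, and the inequality follows. ∎

## Appendix A: Auxiliary results

### A.1. Local extensions

**Lemma A.1.** *Let $\vartheta\in[1,2]$ and $\bar a\in(0,1]$. There is a smooth function $f$ on $\mathbb R^2\setminus\{0\}$ with $f=\alpha_\vartheta$ on $\{\alpha_\vartheta\le\bar a\}$ and*
$$|\partial_t^k\partial_x^lf(\zeta)|\lesssim\bar a\log^4(e/\bar a)\qquad\text{for }1\le2k+l\le4,\quad 8\le|\zeta|\le72 .$$

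*Proof.* Write $\alpha=\alpha_\vartheta$ and $y=x^2/(4\vartheta|t|)$. On the given annulus we claim that
$$|\partial_t^k\partial_x^l\alpha|\lesssim\alpha\,\log^{2k+l}(e/\alpha).\tag{27}$$
Where $y\le1$, this follows from smoothness and $\alpha\asymp1$.

Where $1\le y<\infty$, we have $|x|\asymp1$ and thus $|\partial_t^k\partial_x^ly|\lesssim y^{k+1}\le y^{2k+l}$ for $k+l\ge1$. By (3),
$$\alpha=e^{-y}\Big(e^{-y}+2\sqrt y\int_0^{\sqrt y}e^{-s^2}ds\Big)^{-1}.$$
Every derivative of $\alpha$ with respect to $y$ is therefore $O(\alpha)$, and $y\lesssim\log(e/\alpha)$. The chain rule gives (27), which extends to $t=0$ by continuity.

Take a smooth $\Xi$ with $\Xi(s)=s$ on $[0,1]$ and $\Xi=0$ on $[2,\infty)$, and put $f:=\bar a\,\Xi(\alpha/\bar a)$. On $\{\alpha\le2\bar a\}$, (27) gives $|\partial_t^k\partial_x^l(\alpha/\bar a)|\lesssim\log^{2k+l}(e/\bar a)$. Another application of the chain rule proves the lemma. ∎

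**Lemma A.2.** *Let $12\le|q-q'|\le68$ and $0\le s\le2$. Let $f$ be smooth away from the origin with $|\partial_t^k\partial_x^lf(\zeta)|\le L$ for $1\le2k+l\le4$ and $8\le|\zeta|\le72$. Then there is a smooth $G$ on $B(q,2)\times B(q',2)$ which equals $f(z-z')$ on $B(q,s)\times B(q',s)$ and satisfies*
$$\|G\|_\circ^2\lesssim f(q-q')^2+L^2s .$$

*Proof.* For $s=0$ take a constant. Otherwise, decompose
$$f(z-z')=f_0+f_1(z)+f_2(z')+f_{12}(z,z'),$$
where $f_0:=f(q-q')$, $f_1(z):=f(z-q')-f_0$ and $f_2(z'):=f(q-z')-f_0$. Set
$$G:=f_0+\chi_s(z-q)f_1+\chi_s(z'-q')f_2+\chi_s(z-q)\chi_s(z'-q')f_{12}.$$

On the support of the cutoff, $|f_1|\lesssim Ls$, and the derivatives of $f_1$ occurring in $\|\cdot\|_\circ$ are $O(L)$. Hence all relevant derivatives of the second term are $O(L/s)$ on a set of volume $O(s^3)$. Its squared norm is $O(L^2s)$, and the same holds for the third term.

The function $f_{12}$ vanishes if $z=q$ or $z'=q'$. On the support of the cutoffs it is therefore $O(Ls^2)$. It is $O(Ls)$ after differentiation in one of the two variables and $O(L)$ after differentiation in both. The relevant derivatives of the last term are thus $O(L/s^2)$ on a set of volume $O(s^6)$, which contributes $O(L^2s^2)$. ∎

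### A.2. Slopes in a triangle

**Lemma A.3.** *Let $A$ be the function in (16) and $a\in(0,1)$. Let $\zeta_1$, $\zeta_2$ and $\zeta_3=\zeta_2-\zeta_1$ be non-zero with $r:=|\zeta_1|/|\zeta_2|\le1$ and $|\zeta_3|\ge|\zeta_2|/2$. Then $A_l:=A(\zeta_l)$ satisfy*
$$|A_1-a|+|A_2-a|+r^{-1}|A_2-A_3|\gtrsim a(1-a).$$

*Proof.* Suppose that the left-hand side is at most $\eta\,a(1-a)$ with $\eta\le1/2$ small. All $A_l$ then lie in the interval $\{y:|y-a|\le a(1-a)/2\}$, on which $y(1-y)\ge a(1-a)/4$. By the last bound in (16), the slopes $u_l$ of $\zeta_l=(t_l,x_l)$ belong to $(0,\infty)$ and satisfy
$$u_1/u_2=1+O(\eta),\qquad u_3/u_2=1+O(\eta r).$$

Put $\mathsf x:=x_1/x_2$ and $\mathsf t:=t_1/t_2$. Then $u_1/u_2=|\mathsf x|/\sqrt{|\mathsf t|}$, and $r$ lies between $|\mathsf x|$ and $\sqrt{|\mathsf t|}$. Hence
$$|\mathsf x|=r\,(1+O(\eta)),\qquad\mathsf t=\pm\mathsf x^2+O(\eta r^2).$$
In the same way, $|1-\mathsf x|=(1+O(\eta))\,|\zeta_3|/|\zeta_2|\ge1/3$. From $(u_3/u_2)^2=(1-\mathsf x)^2/|1-\mathsf t|$ we now get
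$$(1-\mathsf x)^2-|1\mp\mathsf x^2|=O(\eta r).$$
Depending on the sign, the left-hand side has modulus $2|1-\mathsf x|(|\mathsf x|\wedge1)$ or $2|\mathsf x|$. Both are at least a constant multiple of $r$. Therefore $\eta\gtrsim1$. ∎

## References

[1] Altmeyer, R., Tiepner, A. and Wahl, M. (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* 52, 1307–1333.

[2] Bibinger, M. and Bossert, P. (2022). Efficient parameter estimation for parabolic SPDEs based on a log-linear model for realized volatilities. arXiv:2207.00357.

[3] Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* 130, 3005–3052.

[4] Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 67–90.

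[5] Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

[6] Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. *Ann. Statist.* 48, 1143–1167.

[7] Cialenco, I. and Huang, Y. (2020). A note on parameter estimation for discretely sampled SPDEs. *Stoch. Dyn.* 20, 2050016.

[8] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

[9] Falconer, K. (2003). *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley, Chichester.

[10] Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* 93, 34–170.

[11] Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* 60, 415–429.

[12] Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electron. J. Stat.* 15, 2716–2776. Statements and numbering refer to the preprint arXiv:1910.01004.

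[13] Hildebrandt, F. and Trabs, M. (2021). Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations. arXiv:2102.13415.

[14] Huebner, M. and Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* 103, 143–163.

[15] Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer, New York.

[16] Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1–15.

[17] Pasemann, G. and Reiß, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

[18] Schäfer, F., Sullivan, T. J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 688–730.

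[19] Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

[20] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[21] Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 63–89.
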